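\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}

\title{Sharp power loss bounds for Taylor's sheet and for wide Stokesian peristaltic pumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives shape-independent lower bounds for the power loss $J$ of planar peristaltic pumps with smooth inextensible walls, in Stokes flow without pressure drop. Let $\mu$ be the viscosity, $c$ the wave speed, $L$ the wavelength, $h$ the mean width and $Q$ the flow rate. If $h/L$ exceeds an absolute constant, which we do not compute, then $J\ge 8\pi\mu cQ/\big(h\,\Theta(\pi h/L)\big)$ with $\Theta(b)=\tanh b+b/\cosh^2b$, and the coefficient is the best possible. There is no restriction on amplitude, symmetry or overhangs. The same bound holds at every width if $8\pi/\Theta$ is replaced by a suitable positive absolute constant. The proof rests on a sharp inequality for a single wall: Taylor's small-amplitude relation between power and swimming speed bounds all inextensible traveling waves. An exact finite-amplitude solution shows that, as $h/L\to\infty$ with $Q/(ch)\in(0,1]$ fixed, the least power loss is within a factor $1+Q/(2ch)$ of our bound.
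\end{abstract}

\section{Introduction}

A wave traveling along the walls of a channel drives the enclosed fluid forward, even in the absence of inertia \cite{JS}. The same effect lets a waving sheet swim, as Taylor \cite{Taylor} showed. The transport and its energetic cost are well understood for small amplitudes \cite{Taylor,BP,Felderhof}, and for a sinusoidal sheet the expansion of the speed has been carried to very high order \cite{SEL}.

At finite amplitude, good wave shapes have been sought by computation. Walker and Shelley \cite{WS} minimized the power loss of a pump with prescribed volume and flow rate. Bonnet, Liu and Veerapaneni \cite{BLV} corrected the wall velocity in this problem, derived boundary formulas for the shape derivatives, and combined them with an integral equation solver; see \cite{BLVZ} for an extension to suspended particles. Montenegro-Johnson and Lauga \cite{ML} computed efficient swimming sheets, and observed that the longest sinusoid is optimal within small-amplitude theory. Such computations locate local optima among finitely many Fourier modes, and do not say how much a very different shape might save. The dissipation bounds of \cite{SS,NVG} do not answer this either, since they optimize the slip velocity on a given body.

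Our aim is to bound the saving that any shape can achieve in the problem of \cite{BLV}. For a single inextensible wall with fluid on one side, we prove that the power loss per wavelength and the swimming speed $V$ satisfy $J\ge4\pi\mu cV$ (Theorem~\ref{thm:sheet}). Taylor's infinitesimal sinusoid gives equality at leading order. For every sufficiently wide channel we determine the infimum of $J/Q$ over all shapes with $Q>0$ (Theorem~\ref{thm:wide}). For all other widths we determine it up to absolute constants (Theorem~\ref{thm:all}). The limiting coefficients come from classical perturbation theory. What is new, as far as we know, is that they bound all finite-amplitude shapes. The proofs use conformal mapping to reduce the problem to inequalities between Fourier coefficients. Our estimates of these borrow from Carleman's proof of the isoperimetric inequality \cite{Carleman} and from the proof of the Lebedev--Milin inequalities \cite[Chap.~5]{Duren}.

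Section~\ref{sec:form} sets up the problem and its conformal form. The single wall is treated in Section~\ref{sec:one} and the pump in Section~\ref{sec:two}. Section~\ref{sec:ex} tests the bounds on two examples, and Section~\ref{sec:concl} concludes. The longer proofs are collected in the appendix.

\section{Problem formulation}\label{sec:form}

\subsection{Wall motion and forward problem}

We work in the frame of the wave. A \emph{channel} is a region $\Omega$ of the cylinder $(\mathbb R/L\mathbb Z)\times\mathbb R$ lying between two disjoint, smooth, embedded closed curves $\Gamma^-$ (below) and $\Gamma^+$ (above), each winding once around the cylinder. The walls need not be graphs. Their lengths are $\ell^\pm$, and the mean width is $h=|\Omega|/L$. As in \cite{BLV}, the velocity and the pressure are both periodic and solve
\begin{equation}\label{stokes}
\mu\Delta\bu=\nabla p,\quad \operatorname{div}\bu=0\quad\text{in }\Omega,\qquad
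\bu=\frac{c\ell^\pm}{L}\boldsymbol\tau\quad\text{on }\Gamma^\pm .
\end{equation}
Here $c>0$, and $\boldsymbol\tau$ is the unit tangent for the leftward orientation of the walls.

\subsection{Optimization problem, cost of transport}

With $\boldsymbol D[\bu]$ the symmetric part of $\nabla\bu$, the power loss and the flow rate are
\[
J=2\mu\int_\Omega|\boldsymbol D[\bu]|^2,\qquad Q=\frac1L\int_\Omega(u_1+c).
\]
The problem of \cite{BLV} is to minimize $J$ for given $h$ and $Q$. We write $J^\star(h,Q)$ for the infimum. The best coefficient in a linear lower bound for $J^\star$ is
\[
K(h/L)=\inf\Big\{\frac{hJ}{\mu cQ}:\ \Omega\text{ has mean width $h$ and }Q>0\Big\}.
\]
By scaling, it depends on $h/L$ only. Main results are stated in physical units. Elsewhere we take $L=2\pi$ and $\mu=c=1$, and set
\[
E=J/2\pi,\qquad U_\pm=\ell^\pm/2\pi\ge1,\qquad \Sigma=U_+^2+U_-^2 .
\]
The letter $C$ denotes absolute constants.

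\subsection{Conformal formulation of forward problem}\label{sec:conf}

There are $b>0$ and a conformal map $x_1+ix_2=f(\zeta)$, $\zeta=\xi+i\eta$, from the strip $|\eta|<b$ onto the unrolled channel, with $f(\zeta+2\pi)=f(\zeta)+2\pi$. It is smooth up to the walls, with $f'\ne0$ \cite[Chap.~3]{Pom}. An embedded periodic curve has zero total turning, so $\log f'$ is periodic. We can therefore write
\[
f'=\phi^2,\qquad \phi=\sum_{n\in\mathbb Z}\phi_ne^{in\zeta},\qquad \rho=|\phi|^2 .
\]
Let $\av{\cdot}$ be the mean over $\xi$ and $\av{\cdot}_\pm$ its value at $\eta=\pm b$. Put $(g,k)=\int\av{gk}\,d\eta$ and $\|g\|^2=(g,\bar g)$. Then
\[
\av{\phi^2}=1,\qquad U_\pm=\av\rho_\pm,\qquad h=\|\rho\|^2=2b+\|\phi^2-1\|^2 .
\]
Write $\bu=(-\partial_2\psi,\partial_1\psi)$, and regard
\[
F=-u_1+iu_2,\qquad \omega=\Delta\psi,\qquad w=\rho\,\omega
\]
as functions of $\zeta$. We call a bounded real function $m=k_0(\eta)+\Re(k_1(\eta)e^{i\xi})$ \emph{neutral} if $\int k_0\,d\eta=0$ and $\int k_1e^{\pm\eta}\,d\eta=0$. The following identities are proved in Section~\ref{app:id}.

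\begin{lemma}\label{lem:id}
Let $m$ be neutral, and let $Y$ be periodic, holomorphic in the strip and continuous up to its boundary. Then
\begin{align*}
\text{(a)}\quad&E=\|w\|^2=\|\nabla F\|^2, &
\text{(b)}\quad&(w,\Re\bar\phi Y)=M(Y):=\Re\big(U_+\av{\bar\phi Y}_+-U_-\av{\bar\phi Y}_-\big),\\
\text{(c)}\quad&Q=h-b\Sigma+(w,\eta\rho), &
\text{(d)}\quad&(w,m/\rho)=0 .
\end{align*}
\end{lemma}

Since $(w,W)\le\lambda\|w\|^2+\|W\|^2/4\lambda$, we obtain for every $\lambda>0$
\begin{equation}\label{mult}
Q-\lambda E\le h-b\Sigma-M(Y)+\frac{\|W\|^2}{4\lambda},\qquad W=\eta\rho-\frac m\rho+\Re\bar\phi Y .
\end{equation}
The right-hand side no longer involves the flow. Our task is to choose $m$ and $Y$ so that it is negative. We also need two rough estimates, proved in Section~\ref{app:rough}.

\begin{lemma}\label{lem:rough}
Every channel satisfies $h-2b\le12\Sigma$ and $h-2b\le C\sqrt{hE}$.
\end{lemma}

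\section{Lower bound for a single wall}\label{sec:one}

\subsection{Choice of multipliers}

Let $a_0=1$ and let $(a_n)_{n\ge1}$ be a rapidly decreasing complex sequence. For $z=e^{i\xi-t}$ with $t\ge0$, set
\[
\varphi=\sum_{n\ge0}a_nz^n,\quad \varrho=|\varphi|^2,\quad
\eps^2=\sum_{n\ge1}|a_n|^2,\quad \sigma^2=\sum_{n\ge2}|a_n|^2,\quad U=1+\eps^2 .
\]
In this section, norms and inner products are taken over $0<t<\infty$. The difficulty is that $1/\varrho$ can be arbitrarily large even when $\eps$ is small. We control it through
\[
X(t)=4\sum_{n\ge1}n^{3/2}|a_n|^2e^{-2nt}.
\]

\begin{lemma}\label{lem:neg}
If $X(t)<1$, then $|\varphi|\ge1/8$ for $|z|\le e^{-t}$, and $N(t)=\av{\varrho^{-2}}$ satisfies $1-X(t)\le1/N(t)\le1$.
\end{lemma}

\begin{proof}
Absorb $e^{-nt}$ into $a_n$, so that $t=0$. Since $\sum j^{-3/2}\le3$, the Cauchy--Schwarz inequality gives $\sum_{j\ge1}|a_j|\le\sqrt{3X/4}<7/8$. Thus $g=\varphi^{-2}=\sum c_nz^n$ is holomorphic and bounded in the unit disc, with $c_0=1$ and $N=\sum|c_n|^2$. The equation $\varphi g'+2\varphi'g=0$ reads
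\[
c_n=-\sum_{j=1}^n(1+j/n)\,a_jc_{n-j}\qquad(n\ge1).
\]
We have $\sum_{j\le n}(1+j/n)^2j^{-3/2}\le4$. Indeed, the sum equals $4$ for $n=1$ and is less than $3.7$ for $n=2,3$. For $n\ge4$, put $s=n^{-1/2}\le1/2$ and expand the square; the sum is at most $(3-2s)+(4s-2s^2)+s\le4$. Hence $|c_n|^2\le\sum_{j\le n}4j^{3/2}|a_j|^2|c_{n-j}|^2$. Summing over $n$ gives $N-1\le XN$.
\end{proof}

Define $m(t)=1/N(t)$ where $X(t)<1$. Elsewhere set $m=0$ and read $m/\varrho$ as $0$. In both cases
\begin{equation}\label{mprop}
0\le1-m\le\min(1,X),\qquad \av{(\varrho-m/\varrho)^2}=\av{\varrho^2}-m .
\end{equation}

\begin{prop}\label{prop:key}
There are numbers $1\le s_n\le\sqrt n$ such that
\[
Y=\sum_{n\ge2}2(s_n-1)a_nz^n,\qquad G=\av{\bar\varphi Y}_{t=0},\qquad W=\varrho-m/\varrho+\Re\bar\varphi Y
\]
satisfy $0\le G\le\sigma^2+1/8$, $\int_0^\infty(1-m)\,dt\le3\eps^2+G$, and
\begin{equation}\label{key}
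\|W\|^2\le2(U^2-1)+2UG-\eps^4/50 .
\end{equation}
\end{prop}

\begin{proof}
Where $m\neq0$, the function $Y/\varphi$ is holomorphic inside the circle and vanishes at $z=0$, so $\av{Y/\varphi}=0$. Together with \eqref{mprop} and $|\Re\bar\varphi Y|\le|\varphi Y|$, this gives
\begin{equation}\label{level}
\av{W^2}\le\av{|\varphi(\varphi+Y)|^2}-m=\av{|\varphi(\varphi+Y)-1|^2}+1-m .
\end{equation}
If $\sigma=0$, then $Y=0$, $\int(1-m)\le2\eps^2$ and $\|W\|^2\le4\eps^2+\eps^4/4$, which suffices. Otherwise take
\[
\Lambda=\frac1{8\sigma^2},\qquad s_*=\frac{3+\Lambda}2,\qquad s_0=1,\qquad s_n=\min(\sqrt n,s_*)\quad(n\ge1).
\]
Then $G=\sum2(s_n-1)|a_n|^2\le(1+\Lambda)\sigma^2$. Let $t_0=1/(4es_*^2)$, so that $t_0\le1/(12e\Lambda)\le\sigma^2/4$ and $\sqrt n\,e^{-2nt_0}\le s_n$. Using $1-m\le1$ for $t<t_0$ and $1-m\le X$ for $t>t_0$, we find
\begin{equation}\label{intm}
\int_0^\infty(1-m)\,dt\le\frac{\sigma^2}4+2\sum_{n\ge1}s_n|a_n|^2\le3\eps^2+G .
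\end{equation}

Put $g_{jk}=s_j+s_k-1$. Symmetrizing in $j$ and $k$ gives
\[
\|\varphi(\varphi+Y)-1\|^2=2|a_1|^2+\sum_{n\ge2}\frac1{2n}\Big|\sum_{j+k=n}g_{jk}a_ja_k\Big|^2,\qquad
U^2-1+UG=\sum_{j+k\ge1}g_{jk}|a_ja_k|^2 .
\]
For $j+k=n\ge2$, define the weights
\[
d_{jk}=\begin{cases}(14s_n-1)/16&\text{if }\min(j,k)=0,\\ 2g_{jk}&\text{if }\min(j,k)=1,\\ (2+\Lambda)g_{jk}&\text{if }\min(j,k)\ge2,\end{cases}
\]
and let $Z=\sum_{j+k\ge2}d_{jk}|a_ja_k|^2$. Note that $Z\ge2\eps^4$. Since $\Lambda\sum_{j,k\ge2}g_{jk}|a_ja_k|^2=\frac18\sum_{n\ge2}(2s_n-1)|a_n|^2$, the first inequality in \eqref{intm} yields
\begin{equation}\label{budget}
2(U^2-1)+2UG-\int_0^\infty(1-m)\,dt\ge2|a_1|^2+Z .
\end{equation}

Now let $T_n=\sum_{j+k=n}g_{jk}^2/d_{jk}$. As $s_n\ge\sqrt2$, the two terms with $\min(j,k)=0$ add up to $32s_n^2/(14s_n-1)\le2.41\sqrt n$. The terms with $\min(j,k)=1$ add up to $1/2$ if $n=2$, and to $s_{n-1}\le\sqrt n$ if $n\ge3$. Every other term is at most $(2s_*-1)/(2+\Lambda)=1$. Thus $T_2\le3.91$, and $T_n\le3.41\sqrt n+n-3$ for $n\ge3$. Since $3.41^2<12\times0.98$, we have $T_n\le1.98\,n$ for all $n\ge2$. By the Cauchy--Schwarz inequality,
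\[
\|\varphi(\varphi+Y)-1\|^2\le2|a_1|^2+0.99\,Z .
\]
Combining this with \eqref{level} and \eqref{budget} proves \eqref{key}.
\end{proof}

\subsection{Application to Taylor's sheet}

Remove the upper wall, and consider the solution of \eqref{stokes} above $\Gamma^-$ with finite power loss $J$ per wavelength. Its velocity tends exponentially to a constant, which we write as $(V-c,0)$. Thus $V$ is the swimming speed of the sheet, counted against the direction of the wave.

\begin{theorem}\label{thm:sheet}
Every smooth embedded periodic wall of length $\ell$ per wavelength satisfies
\[
J\ge4\pi\mu cV+\frac{\pi}{25}\,\mu c^2\Big(\frac\ell L-1\Big)^2 .
\]
The constant $4\pi$ is the best possible.
\end{theorem}

\begin{proof}
Map the half-plane $\eta>0$ onto the fluid as in Section~\ref{sec:conf}. Then $\phi$ is a series $\varphi$ as above, with $t=\eta$ and $U=\ell/2\pi$. As $\eta\to\infty$, we have $F\to1-V$ and $\omega\to0$. The mean $\av\omega$ is affine in $\eta$, so it vanishes. The proof of Lemma~\ref{lem:id} now gives
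\[
E=\|w\|^2,\qquad (w,\rho)=1-V-U^2,\qquad (w,\Re\bar\phi Y)=-UG,\qquad (w,m/\rho)=0 .
\]
Hence, by \eqref{key},
\[
V=1-U^2-UG-(w,W)\le1-U^2-UG+\tfrac12\|W\|^2+\tfrac12E\le\tfrac12E-(U-1)^2/100 .
\]
Sharpness follows from \cite{Taylor}, or from \eqref{exact} below as $a\to0$.
\end{proof}

\section{Lower bounds for the pump}\label{sec:two}

From now on we use \eqref{mult} with
\[
\lambda=\lambda(b):=\tfrac12b\,\Theta(b),\qquad \Theta(b)=\tanh b+\frac b{\cosh^2b}.
\]
For $b\ge1$ we have $\lambda(b)\ge b/2$. Moreover $\lambda(b)=b/2+O(b^2e^{-2b})$, and $\lambda$ is increasing for large $b$.

\subsection{Contribution of the first harmonic}\label{sec:lin}

We first recover the small-amplitude theory in the present notation. Let
\[
\chi_1=\phi_1e^{i\zeta}+\phi_{-1}e^{-i\zeta},\qquad A=\bar\phi_{-1}+\phi_1,\qquad B=\bar\phi_{-1}-\phi_1,\qquad \nu=\sinh b\cosh b ,
\]
so that $\Re\chi_1=\Re[(A\cosh\eta+B\sinh\eta)e^{i\xi}]$. Let $\mathcal H$ be the space of functions $\Re Y$ with $Y=y_1e^{i\zeta}+y_{-1}e^{-i\zeta}$. Its element
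\[
\omega_1=4\nu\Re\Big[\Big(\frac{A\sinh\eta}{\nu-b}+\frac{B\cosh\eta}{\nu+b}\Big)e^{i\xi}\Big]
\]
solves the linearization of Lemma~\ref{lem:id}(b):
\begin{equation}\label{lin}
(\omega_1,\Re Y)=\Re\big(\av{\bar\chi_1Y}_+-\av{\bar\chi_1Y}_-\big).
\end{equation}
Since $\phi_0^2=1-2\sum_{n\ge1}\phi_n\phi_{-n}$, the parts of $U_\pm$ and $h-b\Sigma$ that are quadratic in $\chi_1$ are
\begin{gather*}
q_\pm=\av{|\chi_1|^2}_\pm-2\Re\phi_1\phi_{-1},\\
D_2=4\|\chi_1\|^2-2b(q_++q_-)=4|A|^2(\nu-b\sinh^2b)+4|B|^2(\nu-b\cosh^2b).
\end{gather*}
Set $E_2=\|\omega_1\|^2$ and $Q_2=D_2+(\omega_1,4\eta\Re\chi_1)$. The integrals of $\sinh^2\eta$, $\cosh^2\eta$ and $\eta\sinh2\eta$ over $(-b,b)$ are $\nu-b$, $\nu+b$ and $b\cosh2b-\nu$. It follows that
\[
E_2=\frac{8\nu^2|A|^2}{\nu-b}+\frac{8\nu^2|B|^2}{\nu+b},\qquad
Q_2=\lambda(b)\,\frac{8\nu^2|A|^2}{\nu-b}+\frac{b(\nu-b)}{2\sinh^2b}\,\frac{8\nu^2|B|^2}{\nu+b}.
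\]

\begin{lemma}\label{lem:lin}
For $b\ge1$ we have $Q_2\le\lambda(b)E_2$. For every $h/L>0$ we have $K(h/L)\le8\pi/\Theta(\pi h/L)$.
\end{lemma}

\begin{proof}
The first claim holds because $\nu-\sinh^2b=(1-e^{-2b})/2<b$. For the second, take $f=\zeta+2\tau\sin\zeta$ with $\tau$ small, and choose $b$ so that $2b+4\tau^2\nu=h$. Then $A=\tau+O(\tau^2)$ and $B=0$. The flow depends smoothly on $\tau$. Since $\omega$ is harmonic with constant mean, Lemma~\ref{lem:id}(b) identifies its first-order term: $w=\omega_1+O(\tau^2)$. Parts (a), (c) and (d), with $m=\eta$, give $E=E_2+O(\tau^3)$ and $Q=Q_2+O(\tau^3)$. Hence $Q/E\to\lambda(h/2)$.
\end{proof}

\subsection{Wide channels}

For $n\ge1$, put $a_n^\pm=\phi_{\mp n}e^{nb}$ and $z_\pm=e^{\mp i\zeta-b}$. The series $\varphi_\pm=1+\sum a^\pm_nz_\pm^n$ describes the wall $\Gamma^\pm$. We attach the index $\pm$ to the objects that Section~\ref{sec:one} associates with it, and now write $\eps^2=\eps_+^2+\eps_-^2$. The channel is straight if $\eps=0$.

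\begin{lemma}\label{lem:seq}
Consider a sequence of channels with $b\to\infty$, $\Sigma\le2b$ and $\eps>0$. Assume that either (a) $\inf\eps>0$, or (b) $\eps\to0$. Then $Q<\lambda(b)E$ for all but finitely many terms.
\end{lemma}

In case (a), the remainder in \eqref{key} absorbs the interaction between the walls. In case (b), the first harmonic is treated exactly and the terms of next order are shown to be negative. Details are given in Sections~\ref{app:a} and~\ref{app:b}.

\begin{theorem}\label{thm:wide}
There is an absolute constant $h_0$ such that every channel with $h\ge h_0L$, other than the straight one, satisfies
\begin{equation}\label{main}
J>\frac{8\pi\mu c\,Q}{h\,\Theta(\pi h/L)} .
\end{equation}
For these widths $K(h/L)=8\pi/\Theta(\pi h/L)$, and the infimum defining $K$ is not attained.
\end{theorem}

\begin{proof}
Otherwise there are non-straight channels with $h\to\infty$ and $Q\ge\lambda(h/2)E$. By Lemma~\ref{lem:id}(c),
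\[
hE/4\le Q\le h-b\Sigma+b\sqrt{hE}.
\]
If $b$ stayed bounded along a subsequence, so would $E$, contradicting $h-2b\le C\sqrt{hE}$. Hence $b\to\infty$. Since $b\sqrt{hE}\le hE/4+b^2$, we also have $b\Sigma\le h+b^2\le2b+12\Sigma+b^2$, so that eventually $\Sigma\le2b$. Lemma~\ref{lem:seq} applies to a subsequence and gives $Q<\lambda(b)E\le\lambda(h/2)E$, a contradiction. The value of $K$ follows from Lemma~\ref{lem:lin}.
\end{proof}

\begin{remark}
The symmetric channels in the proof of Lemma~\ref{lem:lin} realize every small positive flow rate. For $h\ge h_0L$ they are therefore asymptotically optimal among all shapes as $Q\downarrow0$.
\end{remark}

\subsection{Channels of arbitrary width}

The remaining widths are handled by the following estimate, proved in Section~\ref{app:small}.

\begin{lemma}\label{lem:small}
There is an absolute constant $E_0>0$ such that $Q\le ChE$ whenever $h\le2\pi h_0$ and $E\le E_0$.
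\end{lemma}

\begin{theorem}\label{thm:all}
There is an absolute constant $\kappa>0$ such that every channel satisfies $J\ge\kappa\mu cQ/h$. Moreover, $\kappa\le K(h/L)\le1/\kappa$ for all $h/L>0$.
\end{theorem}

\begin{proof}
Since $\Theta\le2$, Theorem~\ref{thm:wide} and Lemma~\ref{lem:small} leave only the case $h\le2\pi h_0$, $E\ge E_0$. There $b\le h/2\le C\sqrt h$, so $Q\le h+b\sqrt{hE}\le ChE$. The upper bound on $K$ follows from Proposition~\ref{prop:narrow} below when $h/L$ is small, and from Lemma~\ref{lem:lin} otherwise.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{An exact finite-amplitude solution}

Biharmonic problems are classically solvable in closed form on polynomial images of a disc \cite{Musk}. The same idea applies here. For $0\le a\le2/3$ and $z=e^{i\zeta}$, take
\[
f=\zeta-2iaz-\tfrac i2a^2z^2,\qquad \phi=1+az,\qquad U=1+a^2 .
\]
To see that the wall $f(\mathbb R)$ is embedded, let $0<s<\pi$. Then $\operatorname{Im}f(\pi+s)$ is strictly decreasing, and
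\[
\Re f(\pi+s)-\pi=s-(2a-a^2\cos s)\sin s\in(0,\pi).
\]
Here we used $\sin s\le s(2+\cos s)/3$ and $(\frac43-\frac49\cos s)(2+\cos s)/3\le25/27$. The rest of the wall consists of reflections of this arc in the lines $x_1\in\pi\mathbb Z$. By the argument principle, $f$ is injective for $\eta\ge0$.

With $P=8aU/(2+a^2)$, the flow above this wall is
\[
\psi=(U^2-aP)\eta+\frac{aP}2\big(1-e^{-2\eta}\big)+P\Big[\frac\eta2e^{-\eta}+\frac{a^2}8\big(e^{-\eta}-e^{-3\eta}\big)\Big]\cos\xi .
\]
Indeed, $\psi=0$ and $\psi_\eta=U\rho$ at $\eta=0$. Also $\psi_{\xi\xi}+\psi_{\eta\eta}=-P\Re(z\bar\phi^2)$, so $\omega=-P\Re(z/\phi^2)$ is the real part of a periodic holomorphic function. We read off $V=1-U^2+aP$. Since $w=\Re\bar\phi Y$ with $Y=-Pz/\phi$, integrating \eqref{dF} gives $E=-U\av{\bar\phi Y}_{\eta=0}=aUP$. In terms of $\gamma=a^2$,
\begin{equation}\label{exact}
V=\frac{\gamma(4+4\gamma-\gamma^2)}{2+\gamma},\qquad E=\frac{8\gamma(1+\gamma)^2}{2+\gamma},\qquad
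2V+V^2-E=\frac{\gamma^3(4-2\gamma-8\gamma^2+\gamma^3)}{(2+\gamma)^2}\ge0 .
\end{equation}
At $a=2/3$ the speed is $V=904/891>1$.

\begin{prop}\label{prop:gap}
Fix $0<\Phi\le1$. As $h/L\to\infty$,
\[
8\pi\Phi-o(1)\le\frac{J^\star(h,\Phi ch)}{\mu c^2}\le8\pi\Phi\Big(1+\frac\Phi2\Big)+o(1).
\]
\end{prop}

\begin{proof}
The lower bound is Theorem~\ref{thm:wide}. For the upper bound, form a channel of mean width $h$ from the above wall and its mirror image. The sheet flow satisfies $\psi=(1-V)x_2+\text{const}+O(x_2e^{-x_2})$, with similar bounds for derivatives of the remainder and for the pressure. Cut off the remainder and the pressure just below the midline, and reflect. The resulting field solves \eqref{stokes} up to a body force $O(e^{-h/4})$. The Poincar\'e constant of the channel is $O(h)$, so this field differs from the true flow by $o(1)$ in $H^1$. Therefore $Q/h\to V$ and $J\to4\pi E$, with $V$ and $E$ as in \eqref{exact}, uniformly in $a$. For large $h$, continuity in $a$ provides a channel with $Q/h=\Phi$. The claim follows from $E\le2V+V^2$.
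\end{proof}

\subsection{A narrow channel}

The coefficient $8\pi/\Theta(\pi h/L)$ behaves like $4L/h$ as $h/L\to0$. The next example therefore shows that \eqref{main} does not extend to all widths.

\begin{prop}\label{prop:narrow}
$K(h/L)\le C$ for all sufficiently small $h/L$.
\end{prop}

\begin{proof}
Let $R$ be small and $d=R^3$. We build a channel symmetric about both axes. Its upper wall follows $x_2=d$ from $x_1=-\pi$ to $x_1=-R$, makes a U-turn of size $d$, and returns along $x_2=3d$ to $x_1=-3R$. It then arches over to $(3R,3d)$ along a fixed smooth curve scaled by $R$. Thus the two ends of a thin duct protrude into a chamber. We have $U_+=U_-\le C$, and $h\asymp R^2$ takes all small values.

We construct $\tilde\psi$ with value $\pm d$ and outward normal derivative $\pm1$ on $\Gamma^\pm$. In the duct, take $\tilde\psi=x_2$. In the chamber, at distances $s\in[10d,R/2]$ from $(\pm R,0)$, take $\tilde\psi=-x_2+4dg$. Here $g$ is a fixed smooth function of the polar angle, equal to $1$ near the upper side of the duct and to $-1$ near its lower side. This gives $|\nabla^2\tilde\psi|\le Cd/s^2$. After rescaling by $d$ or $R$, the remaining regions and data are uniformly smooth. So $\tilde\psi$ extends with $|\nabla^2\tilde\psi|\le C/d$ for $s<10d$, and with $|\nabla^2\tilde\psi|\le C/R$ in the rest of the chamber.

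Stokes flow minimizes the dissipation for given wall velocities, so comparison with $U_+\tilde\psi$ gives $\int|\nabla^2\psi|^2=J\le C$. On some cross-section of the duct we then have $|u_1|\le C$. The flux $h-Q$ through it is therefore $O(d)$, and $Q/h\to1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In a sufficiently wide channel, no wall shape transports fluid at a lower cost per unit flow rate than a symmetric sinusoid of vanishing amplitude. For $0<Q\le ch$, Proposition~\ref{prop:gap} shows that shape optimization can save at most a third of the power used by an explicit pump, in the limit $h/L\to\infty$.

We have not computed $h_0$ or $\kappa$, so the results do not certify the particular pumps displayed in \cite{BLV}. Finding the smallest admissible $h_0$ is the natural next problem. The function $\Theta$ has its maximum $b_0\approx1.2$ at the root $b_0$ of $b\tanh b=1$. Hence $\kappa\le8\pi/b_0\approx20.95$, and we do not know whether this value of $\kappa$ is admissible.

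\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:id}}\label{app:id}

Let $\theta=\arg f'$. The wall condition reads $F=U_\pm e^{-i\theta}=U_\pm\bar\phi/\phi$. Pointwise,
\[
2|\boldsymbol D[\bu]|^2=\omega^2-4\det\nabla\bu,\qquad |\nabla\bu|^2=\omega^2-2\det\nabla\bu .
\]
Moreover $2\int_\Omega\det\nabla\bu=\oint(u_1\,du_2-u_2\,du_1)$, and each wall contributes $U_\pm^2\oint d\theta=0$. A change of variables gives (a).

By the chain rule, $(\partial_\eta-i\partial_\xi)F=\omega\bar\phi^2$ and $F\phi^2=\psi_\eta+i\psi_\xi$. The operator $\partial_\eta-i\partial_\xi$ annihilates holomorphic functions, so
\begin{equation}\label{dF}
\frac d{d\eta}\av{F\phi Y}=\av{w\bar\phi Y}.
\end{equation}
Integration gives (b).

The stream function is constant on each wall. With $\delta=\psi|_{\Gamma^+}-\psi|_{\Gamma^-}$, the divergence theorem gives $Q=h-\delta$. By \eqref{dF} with $Y=\phi$, the function $\av{\psi_\eta}$ has derivative $\av{w\rho}$ and end values $U_\pm^2$. Integrating by parts yields $\delta=b\Sigma-(w,\eta\rho)$, which is (c).

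Finally, $\omega$ is harmonic and its conjugate is, up to sign, the periodic pressure. So $\av\omega$ is constant, and $\av{\omega e^{i\xi}}$ is a combination of $e^{\pm\eta}$. This gives (d).\qed

\subsection{Proof of Lemma~\ref{lem:rough}}\label{app:rough}

Let $\bar U=(U_++U_-)/2=\sum|\phi_n|^2\cosh2nb$ and $S=\sum|\phi_n|^2\sinh2|n|b$. Writing $\phi^2=\sum f_ke^{ik\zeta}$, we have $h-2b=\sum_{k\ne0}|f_k|^2\sinh(2kb)/k$. For $k\ge1$,
\[
|f_k|^2\le\Big(2\sum_{n\ge k/2}|\phi_n\phi_{k-n}|\Big)^2\le8k\sum_{k/2\le n\le k}|\phi_n\phi_{k-n}|^2+8\bar U\sum_{n>k}|\phi_n|^2 .
\]
In the first sum, use $\sinh2kb\le2\sinh(2nb)\cosh(2(k-n)b)$. For the second, use $\sum_{1\le k<n}\sinh(2kb)/k\le\sinh2nb$. Treating $k\le-1$ in the same way, we get
\[
h-2b\le24\bar US\le24\bar U^2\le12\Sigma .
\]
Now take $Y=-\sum\operatorname{sgn}(n)\phi_ne^{in\zeta}$. Then $\av{\bar\phi Y}_+-\av{\bar\phi Y}_-=2S$ and $|\av{\bar\phi Y}_\pm|\le U_\pm$. Since $M(\phi)=U_+^2-U_-^2$, Lemma~\ref{lem:id}(b) gives
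\[
2\bar US\le M(Y)+\tfrac12|M(\phi)|\le\sqrt E\,\big(\|\phi Y\|+\tfrac12\|\rho\|\big).
\]
By M.~Riesz's theorem, the periodic Hilbert transform is bounded on $L^4$, so $\av{|Y|^4}\le C\av{|\phi|^4}$ for each $\eta$. Hence $\|\phi Y\|\le C\sqrt h$, and the second estimate follows.\qed

\subsection{Proof of Lemma~\ref{lem:seq}, case (a)}\label{app:a}

In both cases, let $t=b-|\eta|$, and let $\one$ be the indicator of $|\eta|<b/2$. A formula containing $\pm$ refers to the half $\pm\eta>0$, where $|z_\pm|=e^{-t}$. We have $\eps^2\le U_++U_-\le2\sqrt b$. Since $\av{\phi^2}=1$, we may choose the sign of $\phi$ so that $\phi_0=1+O(\eps^2e^{-2b})$. Then
\[
\phi=\varphi_\pm+O(\eps e^{-b}),\qquad U_\pm=1+\eps_\pm^2+O(\eps^2e^{-2b}).
\]

In case (a), implied constants may depend on $\inf\eps$. With $m_\pm$, $Y_\pm$, $G_\pm$, $W_\pm$ from Proposition~\ref{prop:key}, choose
\[
Y=b(Y_+-Y_-),\qquad m=\eta\,m_\pm(t)-m_*\one ,
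\]
where the constant $m_*$ makes $m$ neutral. Then $|m_*|\le\sum_\pm\int(1-m_\pm)\,dt=O(\eps^2)$.

We have $\|Y_\pm\|^2\le2\eps^2$, and $Y_\pm=O(\eps e^{-b})$ on the opposite half. Also $|\varphi_\pm|\ge1/8$ wherever $m_\pm\ne0$. So, up to an error that tends to zero in norm,
\[
W=\pm bW_\pm\mp t\,(\varrho_\pm-m_\pm/\varrho_\pm)+m_*\one/\rho .
\]
The Taylor coefficients of $\varphi_\pm^2$ are at most $1+\eps^2$ in modulus, and $\int t^2X_\pm\,dt=O(\eps^2)$. By \eqref{mprop}, the second term thus has norm $O(\eps^2)$. The third has norm $O(\sqrt b\,\eps^2)$, since $\rho\to1$ uniformly for $|\eta|<b/2$. As $\|W_\pm\|=O(\eps^2)$, we obtain
\[
\|W\|^2\le b^2\sum_\pm\|W_\pm\|^2+o(b^2\eps^4).
\]
Furthermore, $M(Y)=b\sum_\pm(1+\eps_\pm^2)G_\pm+o(1)$, and $h-2b=O(\eps^4)$ by Lemma~\ref{lem:rough}. Insert these estimates in \eqref{mult}, and use $\lambda\ge b/2$ and \eqref{key}. The result is
\[
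Q-\lambda E\le-\frac b{100}(\eps_+^4+\eps_-^4)+o(b\eps^4),
\]
which is eventually negative.\qed

\subsection{Proof of Lemma~\ref{lem:seq}, case (b)}\label{app:b}

Let $\alpha_\pm=|a_1^\pm|$, $\alpha^2=\alpha_+^2+\alpha_-^2$, $\sigma^2=\sigma_+^2+\sigma_-^2$ and $r=\sigma+\alpha^2$. Eventually $\eps^2\le r\le2\eps$. Write $\phi=1+\chi$ and $\chi=\chi_1+\chi_2$, with $\chi_1$ as in Section~\ref{sec:lin}. On each half put
\[
v=a_1^\pm z_\pm,\qquad v_2=\sum_{n\ge2}a_n^\pm z_\pm^n .
\]
Then $|\chi_1|\le2\alpha e^{-t}$, $\chi_1=v+O(\alpha e^{-b})$ and $\chi_2=v_2+O(re^{-2b})$. We have $\|\chi_2\|=O(r)$. Also $\|\chi_2^2\|=O(r^2)$, because
\[
\sum_n\frac1{2n}\Big|\sum_{\substack{j+k=n\\ j,k\ge2}}a_j^\pm a_k^\pm\Big|^2\le\frac{\sigma_\pm^4}2 .
\]
Let $\mathcal B$ be the union of the two layers $t<\sigma_\pm^2$. Since $|v_2|\le\sigma_\pm(2t)^{-1/2}$, we eventually have $|\chi_1|+|\chi_2|\le3/4$ outside $\mathcal B$. By a \emph{first harmonic} we mean a function $\Re(k(\eta)e^{i\xi})$.

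\paragraph{The part of $m$ independent of $\xi$.}
Let $m_0=0$ on $\mathcal B$ and $m_0=1-4|v|^2$ elsewhere, and put $R_0=\rho-m_0/\rho-4\Re\chi_1$. On $\mathcal B$, the function $R_0-1$ has norm $O(\eps\sigma+r^2)=o(r)$. Outside $\mathcal B$, Taylor expansion of $|1+\chi|^{-2}$ gives
\begin{equation}\label{R0}
\begin{split}
R_0={}&4\Re\chi_2-2\Re\chi_1^2+4|v|^2\\
&-4\Re(\chi_1\chi_2)+2\Re\chi_1^3+(2|\chi_1|^2-8|v|^2)\Re\chi_1+O\big(|\chi_2|^2+\alpha^4e^{-4t}\big).
\end{split}
\end{equation}
Up to an error of norm $o(r)$, this equals $\Re(4v_2-2v^2)+4|v|^2$. The series $4v_2-2v^2$ starts at $z_\pm^2$, so
\begin{equation}\label{R0norm}
\|R_0\|^2\le\sum_\pm\Big[\sigma_\pm^2+\tfrac12(2\sigma_\pm+\alpha_\pm^2)^2+4\alpha_\pm^4\Big]+o(r^2).
\end{equation}

The formula for $\omega_1$ gives
\begin{equation}\label{om1}
\omega_1=4\Re(a_1^+z_+-a_1^-z_-)+O(\alpha be^{-2b}e^{-t}).
\end{equation}
We pair $R_0$ with $\eta\omega_1/b$, which is a first harmonic of size $O(\alpha)$. The layers $\mathcal B$ and the remainder in \eqref{R0} contribute $O(\alpha r^2)$. The first line of \eqref{R0} contributes nothing. In the second line, replacing $\chi_1,\chi_2$ by $v,v_2$ costs $O(be^{-b}r^2)$, and neither $vv_2$ nor $v^3$ contains a first harmonic. Therefore
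\begin{equation}\label{R0pair}
(\eta\omega_1,R_0)=-6(\eta\omega_1,|v|^2\Re v)+o(br^2)=-3b\sum_\pm\alpha_\pm^4+o(br^2).
\end{equation}

\paragraph{The first harmonic of $m$, and the choice of $Y$.}
By \eqref{om1}, the first harmonic $g=2\lambda\omega_1-4\eta\Re\chi_1$ satisfies
\[
g=4\Re\big[(b-\eta)a_1^+z_+-(b+\eta)a_1^-z_-\big]+O(\alpha e^{-t})=O(\alpha e^{-t/2}).
\]
Let $\Re Y$ be its orthogonal projection on $\mathcal H$. The Gram matrix of $e^{\eta-b}$ and $e^{-\eta-b}$ tends to half the identity, so $Y=O(\alpha e^{-t})$. The function $\Re Y-g$ is a neutral first harmonic. Setting it to zero on $\mathcal B$ changes its moments $\int ke^{\pm\eta-b}\,d\eta$ by $O(\alpha\sigma^2)$. We restore them by adding to $k$ constants of that size on the two bands $1\le t\le2$. This yields a neutral first harmonic $m_1=O(\alpha e^{-t/2})$ that vanishes on $\mathcal B$. The difference $e_1=\Re Y-g-m_1$ has norm $O(\alpha\sigma)$ and $L^1$ norm $O(\alpha\sigma^2)$.

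Take $m=\eta m_0-m_*\one+m_1$, with the constant $m_*=O(r)$ that makes $m$ neutral. Then
\[
W=2\lambda\omega_1+\eta R_0+R_1,\qquad R_1=\Re(\bar\chi Y)+e_1+m_1(1-1/\rho)+m_*\one/\rho .
\]
Outside $\mathcal B$ we have $1-1/\rho=2\Re\chi_1+O(|\chi_2|+\alpha^2e^{-2t})$, so $\|R_1\|=O(\sqrt b\,r)$. We also have $(\omega_1,R_1)=O(r^2)$. Indeed, the terms $\Re(\bar\chi_1Y)$, $2m_1\Re\chi_1$ and $m_*\one$ contain only even harmonics and are orthogonal to $\omega_1$. The term $e_1$ contributes $O(\alpha^2\sigma^2)$, and the others contribute $O(\alpha\eps r)$. With \eqref{R0norm} and \eqref{R0pair}, we obtain
\begin{equation}\label{Wfinal}
\frac{\|W\|^2}{4\lambda}\le\lambda E_2+b\sum_\pm\Big[\tfrac12\sigma_\pm^2+\tfrac14(2\sigma_\pm+\alpha_\pm^2)^2-\alpha_\pm^4\Big]+o(br^2).
\end{equation}

\paragraph{The remaining terms.}
In $\phi^2-1=2\chi_1+(2\chi_2+\chi_1^2)+(2\chi_1\chi_2+\chi_2^2)$, the first bracket has norm $O(r)$ and is orthogonal to $\chi_1$. The second has norm $O(\alpha r+r^2)$. Thus $h-2b=4\|\chi_1\|^2+O(r^2)$. Next, $U_\pm=1+q_\pm+\sigma_\pm^2+o(r^2)$ with $q_\pm=\alpha_\pm^2+o(\alpha^2)$. Hence
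\[
h-b\Sigma=D_2-b\sum_\pm(2\sigma_\pm^2+\alpha_\pm^4)+o(br^2).
\]
By \eqref{lin},
\[
M(Y)=(\omega_1,g)+O(r^2)=2\lambda E_2-(Q_2-D_2)+O(r^2).
\]
Inserting these two formulas and \eqref{Wfinal} in \eqref{mult} gives
\[
Q-\lambda E\le Q_2-\lambda E_2-b\sum_\pm\Big[\tfrac12\sigma_\pm^2-\sigma_\pm\alpha_\pm^2+\tfrac74\alpha_\pm^4\Big]+o(br^2).
\]
Each bracket is at least $\frac14\sigma_\pm^2+\frac34\alpha_\pm^4$, so their sum is at least $r^2/8$. Since $Q_2\le\lambda E_2$ by Lemma~\ref{lem:lin}, the right-hand side is eventually negative.\qed

\subsection{Proof of Lemma~\ref{lem:small}}\label{app:small}

Here $b\le h/2\le C$. Let $H$ be the harmonic function on the strip with the boundary values of $F$, so that $\|\nabla H\|^2\le E$. Each point is the center of a square in the strip with one side on the nearest wall, and this square covers the period a bounded number of times. The mean value property, together with the Poincar\'e and trace inequalities on the square, gives $|H|\ge1-C\sqrt E\ge1/2$ if $E_0$ is small.

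Write $H=|H|e^{-i\tilde\theta}$, with $\tilde\theta=\theta$ on the lower wall and $\tilde\theta=\theta+2\pi k$ on the upper one. Then $\|\nabla\tilde\theta\|\le2\sqrt E$. Since $\av\theta$ is constant, $2\pi|k|\le\sqrt{2b}\,\|\nabla\tilde\theta\|$, which forces $k=0$. Dirichlet's principle now gives $\|\nabla\theta\|\le2\sqrt E$, and hence $\|\nabla\log f'\|^2\le CE$.

Cut one period of the strip into rectangles $\mathcal R_j$ of height $2b$ and width comparable to $b$. Let $e_j=\int_{\mathcal R_j}(|\nabla F|^2+|\nabla\log f'|^2)$, so that $\sum e_j\le CE$. Let $\log\beta_j$ be the average of $\log f'$ over $\mathcal R_j$. Trudinger's inequality implies that the average of $|e^g-1|^2$ over such a rectangle is at most $C\int|\nabla g|^2$, whenever $g$ has zero average and $\int|\nabla g|^2\le1$. Combining it with the trace and Poincar\'e inequalities, we have, in mean square over $\mathcal R_j$,
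\[
(f'/\beta_j)^{\pm1}=1+O(\sqrt{e_j}),\qquad F/U_-=\bar\beta_j/|\beta_j|+O(\sqrt{e_j}).
\]
The average of $\psi_\eta=\Re(Ff')$ over each $\mathcal R_j$ is $\delta/2b$. So $\rho_*=\delta/(2bU_-)$ equals $|\beta_j|(1+O(\sqrt{e_j}))$ for every $j$. Summing over $j$,
\[
\|\rho-\rho_*\|+\|\rho_*^2/\rho-\rho_*\|\le C\rho_*b\sqrt E .
\]
In particular $b\rho_*^2\le\|\rho\|^2=h$ if $E_0$ is small, and then $b\rho_*\le h$.

The function $\av\rho^2$ is convex in $\eta$, so its integral is at most $b\Sigma$. Therefore
\[
h-b\Sigma\le\|\rho-\av\rho\|^2\le\|\rho-\rho_*\|^2\le ChE .
\]
Since $\rho_*^2\eta$ is neutral, $(w,\eta\rho)=(w,\eta(\rho-\rho_*^2/\rho))\le C\rho_*b^2E\le ChE$. Lemma~\ref{lem:id}(c) completes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem{BLV} M. Bonnet, R. Liu and S. Veerapaneni. Shape optimization of Stokesian peristaltic pumps using boundary integral methods. arXiv:1903.03634, 2019.
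\bibitem{BLVZ} M. Bonnet, R. Liu, S. Veerapaneni and H. Zhu. Shape optimization of peristaltic pumps transporting rigid particles in Stokes flow. \emph{SIAM J. Sci. Comput.}, 45, 2023.
\bibitem{BP} J. C. Burns and T. Parkes. Peristaltic motion. \emph{J. Fluid Mech.}, 29:731--743, 1967.
\bibitem{Carleman} T. Carleman. Zur Theorie der Minimalfl\"achen. \emph{Math. Z.}, 9:154--160, 1921.
\bibitem{Duren} P. L. Duren. \emph{Univalent Functions}. Springer, 1983.
\bibitem{Felderhof} B. U. Felderhof. Swimming and peristaltic pumping between two plane parallel walls. \emph{J. Phys.: Condens. Matter}, 21:204106, 2009.
\bibitem{JS} M. Y. Jaffrin and A. H. Shapiro. Peristaltic pumping. \emph{Annu. Rev. Fluid Mech.}, 3:13--37, 1971.
\bibitem{ML} T. D. Montenegro-Johnson and E. Lauga. Optimal swimming of a sheet. \emph{Phys. Rev. E}, 89:060701, 2014.
\bibitem{Musk} N. I. Muskhelishvili. \emph{Some Basic Problems of the Mathematical Theory of Elasticity}. Noordhoff, 1953.
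\bibitem{NVG} B. Nasouri, A. Vilfan and R. Golestanian. Minimum dissipation theorem for microswimmers. \emph{Phys. Rev. Lett.}, 126:034503, 2021.
\bibitem{Pom} Ch. Pommerenke. \emph{Boundary Behaviour of Conformal Maps}. Springer, 1992.
\bibitem{SEL} M. Sauzade, G. J. Elfring and E. Lauga. Taylor's swimming sheet: analysis and improvement of the perturbation series. \emph{Physica D}, 240:1567--1573, 2011.
\bibitem{SS} H. A. Stone and A. D. T. Samuel. Propulsion of microorganisms by surface distortions. \emph{Phys. Rev. Lett.}, 77:4102--4104, 1996.
\bibitem{Taylor} G. I. Taylor. Analysis of the swimming of microscopic organisms. \emph{Proc. R. Soc. Lond. A}, 209:447--461, 1951.
\bibitem{WS} S. W. Walker and M. J. Shelley. Shape optimization of peristaltic pumping. \emph{J. Comput. Phys.}, 229:1260--1291, 2010.
\end{thebibliography}

\end{document}
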